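\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tf}{T^*_{\langle s'|s\rangle}}
\newcommand{\Tb}{T^*_{\langle s|s'\rangle}}
\newcommand{\pis}{\pi^*_{\langle s'|s\rangle}}

\title{Optimality of Structural Counterfactuals\\ by Reversing the Intervention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

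\maketitle

\begin{abstract}
De Lara, Gonz\'alez-Sanz, Asher, Risser and Loubes proved that, under three causal assumptions, a structural counterfactual operator which is the gradient of a convex function is the optimal transport map for the quadratic cost. Their proof calls on the theorems of Brenier and McCann. We give a short direct proof that uses one fact about convexity: a convex function lies above its tangent planes. Given a competing coupling, we apply the reverse intervention to its second coordinate. This yields two random vectors with the same law, and the tangent inequality between them gives both optimality and uniqueness. The proof needs no convex conjugate, duality or cyclical monotonicity. It does not use the original assumption of absolute continuity, and a variant replaces the moment assumption by finiteness of the transport cost.
\end{abstract}

\textbf{Keywords:} Counterfactuals, Optimal transport, Structural causal models, Convex functions

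\section{Introduction}

What would the features of an individual have been, had this individual belonged to another group? A structural causal model answers by running the same equations on the same latent noise, with the group label changed \citep{pearl2009}. Optimal transport answers by matching the two groups at the least average cost \citep{black2020}. The first answer depends on equations that are rarely known, whereas the second depends only on observable distributions.

The main theorem of \citet[Section~5.2]{delara2021} gives conditions under which the two answers agree. Its proof first shows, through a series of auxiliary results, that the causal model transports one group onto the other. It then quotes a lemma combining the theorems of \citet{brenier1991} and \citet{mccann1995}, which carries the whole burden of optimality and uniqueness.

We observe that the causal model contains what is needed to do without this lemma. Besides the operator that moves an individual from group $s$ to group $s'$, it provides the operator that moves the individual back. With the latter, any competing matching can be compared to the causal one individual by individual.

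\subsection{Outline of contributions}

\begin{enumerate}
\item Sections~\ref{sec:causal} and~\ref{sec:transport} give the definitions needed to state the theorem, in the notation of \citet{delara2021}.
\item Section~\ref{sec:main} proves the theorem, uniqueness included, without absolute continuity and without quoting any result on optimal transport.
\item Section~\ref{sec:moments} removes the moment assumption and treats linear additive models with arbitrary noise. The main proof does not depend on it.
\item Section~\ref{sec:discussion} compares the argument with the earlier proofs.
\end{enumerate}

\subsection{Related work}

Other links between counterfactuals and optimal transport are due to \citet{torous2021}, \citet{delara2025} and \citet{ribeiro2025}. These works also rely on Brenier's theorem.

That gradients of convex functions are optimal is classical. The simplest earlier proof we know integrates the Fenchel--Young inequality between a convex function and its conjugate. It goes back to \citet{knott1984} and \citet{ruschendorf1990}; see \citet[Chapter~1]{santambrogio2015} or \citet[Section~1.5]{chewi2024}. It is the benchmark for our comparison.

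Two ideas below are borrowed. Writing a random vector as $\nabla\phi(Z)$, with $\phi$ convex and $Z$ of prescribed law, is the polar factorization of \citet{brenier1991}, who also identified $Z$ as an $L^2$ projection; \citet{burton2003} studied the role of injectivity there. Our point is that an invertible causal model gives $Z$ by a formula, so that no factorization theorem is required. Next, the excess cost of a coupling is known to be an integrated Fenchel--Young gap \citep[Section~4.2]{carlier2023}, and this gap is a Bregman divergence \citep[Section~2.2]{wong2018}. We reach the Bregman form directly.

\section{Causal modeling}\label{sec:causal}

We write $\Law(W)$ for the law of a random vector $W$. Equalities between random vectors hold almost surely.

\subsection{Definition}

Let $V=(X,S)$, where $X$ takes values in $\R^d$ and $S$ in a finite set $\cS\subset\R$, with $\Prob(S=s)>0$ for all $s\in\cS$. The \emph{factual distributions} are $\mu_s:=\Law(X\mid S=s)$. A \emph{structural causal model} $\M$ for $V$ consists of an exogenous random vector $U$ and one equation per coordinate,
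\[
V_k=G_k\big(V_{\operatorname{Endo}(k)},U_{\operatorname{Exo}(k)}\big),
\]
with $G_k$ Borel. The arguments of $G_k$ are the \emph{parents} of $V_k$. The exogenous parents of the coordinates of $X$ form a vector $U_X$, and those of $S$ form a vector $U_S$. The intervention $\operatorname{do}(S=s)$ replaces the equation of $S$ by $S=s$, and $X_{S=s}$ denotes the resulting features.

\begin{description}
\item[Assumption (A)] \textit{The parent relation has no directed cycle.}
\end{description}

Under \textbf{(A)}, the equations of $X_1,\dots,X_d$ can be evaluated one after the other, parents first. Let $f_s(u)$ be the output when $s$ stands for $S$ and $u$ for $U_X$. Then $f_s$ is Borel, and by induction along the order of evaluation,
\begin{equation}\label{eq:f}
X=f_S(U_X),\qquad X_{S=s}=f_s(U_X).
\end{equation}

\subsection{Structural counterfactuals}

The two other assumptions are relative exogeneity and injectivity.

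\begin{description}
\item[Assumption (RE)] \textit{$U_S$ and $U_X$ are independent, and no coordinate of $X$ is a parent of $S$.}
\item[Assumption (I)] \textit{Each $f_s$ is injective, possibly after an $\Law(U_X)$-null set is discarded.}
\end{description}

\begin{definition}\label{def:operator}
Let $\M$ satisfy \textbf{(A)} and \textbf{(I)}. For $s,s'\in\cS$, the \emph{structural counterfactual coupling} and the \emph{structural counterfactual operator} are
\[
\pis:=\Law\big((X,X_{S=s'})\mid S=s\big),\qquad \Tf:=f_{s'}\circ f_s^{-1}.
\]
\end{definition}

\citet{delara2021} treat these operators as measurable maps, and so do we. Appendix~\ref{app:measurable} checks that this is automatic.

\section{Mass transportation}\label{sec:transport}

Let $P,Q$ be probability measures on $\R^d$, and let $\Pi(P,Q)$ be the set of their \emph{couplings}, that is, of laws on $\R^d\times\R^d$ with marginals $P$ and $Q$. The \emph{Kantorovich problem} for the quadratic cost is
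\begin{equation}\label{eq:kanto}
\min_{\pi\in\Pi(P,Q)}C(\pi),\qquad C(\pi):=\int\norm{x-x'}^2\,\mathrm{d}\pi(x,x').
\end{equation}
Write $T_\sharp P$ for the image of $P$ under a map $T$, $I$ for the identity, and $T_1\times T_2$ for the map $x\mapsto(T_1(x),T_2(x))$. The \emph{Monge problem} keeps only the couplings of the form $(I\times T)_\sharp P$:
\begin{equation}\label{eq:monge}
\min_{T:\ T_\sharp P=Q}\int\norm{x-T(x)}^2\,\mathrm{d}P(x).
\end{equation}

\begin{definition}\label{def:gradient}
A map $T$ is \emph{$P$-almost everywhere the gradient of a convex function} if there are a convex $\phi:\R^d\to\R\cup\{+\infty\}$ and a Borel set $A$ with $P(A)=1$ such that, for every $z\in A$, $\phi$ is finite near $z$ and differentiable at $z$, with $\nabla\phi(z)=T(z)$.
\end{definition}

The only consequence of convexity that we use is the tangent inequality
\begin{equation}\label{eq:tangent}
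D(x,z):=\phi(x)-\phi(z)-\ip{\nabla\phi(z)}{x-z}\ge0\qquad(x\in\R^d,\ z\in A).
\end{equation}
To obtain it, divide $\phi(z+t(x-z))-\phi(z)\le t\,(\phi(x)-\phi(z))$ by $t$ and let $t\downarrow0$.

\section{Theoretical results}\label{sec:results}

\subsection{Optimality of the counterfactual operator}\label{sec:main}

The next statement contains the theorem of \citet[Section~5.2]{delara2021}, which assumes in addition that the factual distributions are absolutely continuous and concludes for Problem~\eqref{eq:monge}.

\begin{theorem}\label{thm:main}
Let $\M$ satisfy \textbf{(A)}, \textbf{(RE)} and \textbf{(I)}, and let $s,s'\in\cS$ be such that $\mu_s$ and $\mu_{s'}$ have finite second moments. Suppose that $\Tf$ is $\mu_s$-almost everywhere the gradient of a convex function. Then, for $P=\mu_s$ and $Q=\mu_{s'}$, the coupling $\pis$ is the unique solution to \eqref{eq:kanto}, and $\Tf$ is the solution to \eqref{eq:monge}, unique up to $\mu_s$-null sets.
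\end{theorem}

Here is the idea. Suppose that a competing coupling matches an individual $W$ of group $s$ to an individual $W'$ of group $s'$. According to the causal model, $W'$ is the counterpart of some individual $Z$ of group $s$. Since $W$ and $Z$ have the same law, the potential $\phi$ cancels when the tangent inequality between them is averaged. What is left is half the difference of the two costs.

\begin{proof}
Take $\phi$ and $A$ as in Definition~\ref{def:gradient}, and write $\pi^*:=\pis$.

\medskip\noindent\textbf{$\bullet$ Step 1. Reversing the intervention.}
By \textbf{(RE)}, $S$ is a function of $U_S$, hence independent of $U_X$. So \eqref{eq:f} shows that the pair $(f_s(U_X),f_{s'}(U_X))$ has law $\pi^*$ and marginals $\mu_s$ and $\mu_{s'}$. The operator $\Tf$ sends its first coordinate to the second, and $\Tb$ sends the second to the first. Therefore
\begin{equation}\label{eq:both}
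\pi^*=(I\times\Tf)_\sharp\mu_s=(\Tb\times I)_\sharp\mu_{s'}\in\Pi(\mu_s,\mu_{s'}).
\end{equation}
Now let $(W,W')$ have an arbitrary law $\pi\in\Pi(\mu_s,\mu_{s'})$, and set
\[
Z:=\Tb(W').
\]
By \eqref{eq:both}, $(Z,W')$ has law $\pi^*$. Thus $W$ and $Z$ both have law $\mu_s$, both lie in $A$ almost surely, and $W'=\nabla\phi(Z)$.

\medskip\noindent\textbf{$\bullet$ Step 2. Optimality.}
The variable $\phi(Z)$ is integrable. Indeed, for a fixed $a\in A$, inequality \eqref{eq:tangent} gives
\[
\ip{\nabla\phi(a)}{Z-a}\le\phi(Z)-\phi(a)\le\ip{W'}{Z-a},
\]
and $Z,W'$ are square integrable. Since $\E\norm{W}^2=\E\norm{Z}^2$ and $\E\,\phi(W)=\E\,\phi(Z)$, we get
\begin{equation}\label{eq:gap}
\begin{aligned}
C(\pi)-C(\pi^*)&=\E\norm{W-W'}^2-\E\norm{Z-W'}^2\\
&=-2\,\E\ip{W'}{W-Z}=2\,\E\,D(W,Z)\ge0.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{$\bullet$ Step 3. Uniqueness.}
If $C(\pi)=C(\pi^*)$, then $D(W,Z)=0$ almost surely. The nonnegative function $D(\cdot,Z)$ is then minimal at $W$, so its gradient there, $\nabla\phi(W)-W'$, vanishes. Hence $W'=\Tf(W)$ and $\pi=\pi^*$. Finally, $\Tf$ is feasible for \eqref{eq:monge} by \eqref{eq:both}, and taking $W'=T(W)$ for any feasible map $T$ proves the claim on that problem.
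\end{proof}

\subsection{The case of infinite moments}\label{sec:moments}

The moments serve only to cancel terms evaluated at $W$ against the same terms evaluated at $Z$. This cancellation does not require the terms to be integrable separately, as observed by \citet{simons1977}; \citet{schachermayer2009} handle non-integrable transport potentials in a similar spirit. The two statements below are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:moments}
Theorem~\ref{thm:main} remains true if the assumption on the second moments is replaced by the existence of a coupling $\pi\in\Pi(\mu_s,\mu_{s'})$ with $C(\pi)<\infty$.
\end{proposition}

When this last condition fails, every coupling has infinite cost and there is nothing to minimize. For linear additive models it always holds. The corresponding corollary of \citet{delara2021} is therefore valid for every noise distribution, including discrete and heavy-tailed ones.

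\begin{corollary}\label{cor:linear}
Let $\M$ satisfy \textbf{(A)} and \textbf{(RE)}, with equations $X=MX+wS+b+U_X$, where $w,b\in\R^d$, $M\in\R^{d\times d}$ and $I-M$ is invertible. For all $s,s'\in\cS$, the operator $\Tf$ is the solution to \eqref{eq:monge} between $\mu_s$ and $\mu_{s'}$, unique up to $\mu_s$-null sets.
\end{corollary}

\subsection{Discussion}\label{sec:discussion}

\paragraph{The original proof.}
On the causal side, \citet{delara2021} locate the supports of the conditional laws $\Law(X_{S=s'}\mid X=x,S=s)$, deduce that these laws are Dirac masses, and identify the counterfactual distribution. Step~1 conditions only on the value of $S$. On the transport side, they use Brenier's theorem, which produces an optimal map and represents it as a convex gradient, and McCann's theorem, which shows that only one convex gradient is feasible. Steps~2 and~3 replace both theorems.

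\paragraph{The Fenchel--Young proof.}
The classical direct route also avoids these two theorems. After the causal reduction, it introduces a second potential $\phi^*(y):=\sup_x\{\ip{x}{y}-\phi(x)\}$. One checks that $\phi^*$ is measurable, determines when $\phi(x)+\phi^*(y)=\ip{x}{y}$, and proves that each potential is integrable against its own marginal. Our proof has no second potential, and so none of the verifications attached to it: one function is integrated against one measure. In its place we use the reverse operator, which the hypotheses already provide.

This saving is smaller than the one over the original proof, and the two direct arguments are related, since $D(x,z)$ equals the Fenchel--Young gap at $(x,\nabla\phi(z))$. The saving also depends on Assumption~\textbf{(I)}. The conjugate handles non-injective gradients as well, a generality that the causal theorem does not need.

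\section{Conclusion}

In an invertible causal model with a relatively exogenous $S$, every coupling of two factual distributions is a reshuffling of the first group followed by the counterfactual operator. When that operator is the gradient of a convex function, identity \eqref{eq:gap} gives the exact price of the reshuffling: twice the mean height of the function above its tangent planes. Optimality holds because this price is nonnegative, and uniqueness because it vanishes only for the structural coupling.

\appendix

\section{Measurability in Section~\ref{sec:causal}}\label{app:measurable}

Let $E$ be a Borel set of full $\Law(U_X)$-measure on which the finitely many functions $f_s$ are injective. By Lusin's theorem, there are compact sets $K_n\subseteq E$ with $\Prob(U_X\notin K_n)\le1/n$ such that every restriction $f_s|_{K_n}$ is continuous. Discard the null set outside $\bigcup_nK_n$. A continuous injection on a compact set has a compact image and a continuous inverse. Hence $f_s^{-1}$ is Borel on the Borel set $\bigcup_nf_s(K_n)$, and so is $f_{s'}\circ f_s^{-1}$. By \eqref{eq:f} and $\Prob(S=s)>0$, this set has full $\mu_s$-measure.

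\section{Proofs of Section~\ref{sec:moments}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Let $\pi\in\Pi(\mu_s,\mu_{s'})$ have finite cost, and define $W,W',Z$ as in Step~1, which uses no moments. Set $g:=\norm{\cdot}^2-2\phi$ on $A$ and $H:=g(W)-g(Z)$. Expanding the squares gives
\begin{equation}\label{eq:pointwise}
\norm{W-W'}^2=\norm{Z-W'}^2+2D(W,Z)+H.
\end{equation}
In particular, the positive part $H^+\le\norm{W-W'}^2$ is integrable. For each $t\in\R$, the events $\{g(Z)\le t\}$ and $\{g(W)\le t\}$ have equal probability, and this remains so once their intersection is removed from both. By Tonelli's theorem,
\[
\E H^+=\int_\R\Prob\big(g(Z)\le t<g(W)\big)\,\mathrm{d}t=\int_\R\Prob\big(g(W)\le t<g(Z)\big)\,\mathrm{d}t=\E H^-.
\]
So $H$ is integrable with mean zero, and \eqref{eq:pointwise} yields $C(\pi)=C(\pi^*)+2\,\E\,D(W,Z)$. This holds for every coupling of finite cost, and one exists, so $C(\pi^*)$ is finite and minimal. Step~3 applies unchanged.
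\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The functions $f_s(u)=(I-M)^{-1}(ws+b+u)$ are injective, and $\Tf(x)=x+v$ with $v:=(s'-s)(I-M)^{-1}w$. This translation is the gradient of the convex function $x\mapsto\frac12\norm{x+v}^2$. By \eqref{eq:both}, it defines a coupling of $\mu_s$ and $\mu_{s'}$ of cost $\norm{v}^2<\infty$, so Proposition~\ref{prop:moments} applies.
\end{proof}

\end{document}
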